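\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Hel}{\mathrm{D}_{\mathrm{H}}}
\newcommand{\Jreg}{J_{\mathrm{reg}}}
\newcommand{\Jres}{J_{\mathrm{res}}}
\newcommand{\Jcom}{J_{\mathrm{com}}}
\newcommand{\V}{\mathcal V}
\newcommand{\cost}{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Fujita-type thresholds for the self-consistency residual\\ of score-based reaction-diffusion solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
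\maketitle

\begin{abstract}
Hou and Li bounded the Kullback--Leibler (KL) error of a score-based reaction-diffusion solver by its self-consistency residual, for reaction rates $g$ that are non-increasing in the density $r$ and bounded above along the solution. We determine how far the monotonicity can be relaxed. For a regular bounded solution and small residuals, a linear KL bound holds if $g$ grows at most like $r^2\log r$ in dimension $d=1$, at most like $r$ for $d=2$, and is bounded above for $d\ge3$. These conditions are also necessary in a model class: Gaussian initial data, no drift, and smooth, non-negative, non-decreasing, doubling rates. The squared Hellinger error is controlled in every dimension up to the growth $r^{2/d}(\log r)^{2/d-1}$. In the model class, if the ratio of $g$ to this threshold tends to infinity, then a regular function with the given initial value is an $L^1$ limit of induced densities with vanishing residual if and only if it is a supersolution. For $\partial_t\rho=\Delta\rho+\rho^2$ with Gaussian data, a small residual therefore certifies accuracy before blow-up when $d\le2$, and does not even bound the total mass when $d\ge3$. The counterexamples are smooth in space and bounded. They also apply to the regularized objective of Hou and Li when the time windows may be refined.
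\end{abstract}

\section{Introduction}\label{sec:intro}

In the equation
\begin{equation}\label{eq:pde}
  \partial_t\rho+\nabla\!\cdot(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho
  \quad\text{on }[0,T]\times\R^d,\qquad \rho(0)=\rho_0,
\end{equation}
the dependence of the rate $g$ on the density expresses competition when it is decreasing and cooperation when it is increasing. Cooperation occurs in populations with an Allee effect, in autocatalysis and in combustion. Its simplest model is Fujita's equation $\partial_t\rho=\Delta\rho+\rho^p$~\cite{fujita}.

Hou and Li~\cite{houli} solve \eqref{eq:pde} by learning a velocity $v$. Weighted particles moved by $v$ define a density $\mu[v]$, and the training is based on a mean-square residual $\Jreg(v)$ between $v$ and $b-\gamma\nabla\log\mu[v]$. This objective is justified by the inequality
\[
  \sup_{t\le T}\KL(\mu_t\|\rho_t)\le C\,\Jreg(v)
\]
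of \cite[Theorem 2.5]{houli}. It is proved for rates that are non-increasing in the density, and its constant depends on the mass and on the largest rate along the true solution.

The particles and the objective also make sense for cooperative rates, so we ask whether a small residual still certifies accuracy. If $\rho$ is smooth and bounded, one might expect only the values of $g$ near the range of $\rho$ to matter. However, the residual is weighted by mass, and the reaction is evaluated at the density that the particles carry. A velocity can compress a tiny mass into a tall spike at little cost, and the reaction then acts at the height of the spike. The answer is therefore decided by the growth of $g$ at infinity, measured against
\begin{equation}\label{eq:Theta}
  \Theta_d(r):=r^{2/d}(\log r)^{2/d-1},\qquad r\ge e .
\end{equation}
Our upper bounds hold for general drifts and rates when the solution is regular (Assumption~\ref{ass:regular}). Our lower bounds hold for Gaussian data, zero drift and every smooth, non-negative, non-decreasing, doubling rate (Assumption~\ref{ass:model}). Under these assumptions we prove:
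\begin{itemize}
\item the exact range of the KL inequality for small residuals: $g=O(r^2\log r)$ for $d=1$, $g=O(r)$ for $d=2$, and $g=O(1)$ for $d\ge3$ (Theorems~\ref{thm:stable} and~\ref{thm:sharp});
\item a linear bound on the squared Hellinger error for small residuals, in every dimension, when $g=O(\Theta_d)$ (Theorem~\ref{thm:stable});
\item a description of what the residual still certifies when $g/\Theta_d\to\infty$: among regular functions, the limits of induced densities with vanishing residual are exactly the supersolutions (Theorem~\ref{thm:super}).
\end{itemize}
The last result rests on a self-improving argument. We first show that mass can be created anywhere at a finite cost per unit mass. We then show that any positive cost per unit mass can be lowered, by placing the created mass in spikes that the reaction amplifies.

\paragraph{Related work.}
For equations that conserve mass, self-consistency objectives and their error bounds were developed in~\cite{shen,boffi,shenwang,lu}. The extension to reactions in~\cite{houli} is the closest work, and our upper bounds start from its entropy computation. We know of no earlier bound or counterexample for this residual with increasing rates.

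Related thresholds are known for the uncontrolled semilinear heat equation with singular data. Haraux and Weissler~\cite{hw} found positive self-similar solutions whose mass tends to zero as $t\downarrow0$, for powers between the Fujita and Sobolev exponents. They are the model for our growing spikes. Laister, Robinson, Sier\.z\k{e}ga and Vidal-L\'opez~\cite{lrsv} characterized local solvability in $L^1$; for a non-decreasing rate, their condition is the convergence of the integral in \eqref{eq:super} below. Miyamoto~\cite{miyamoto} and Miyamoto and Suzuki~\cite{ms} obtained solvability thresholds in logarithmic refinements of $L^1$, where the same competition between logarithms appears. Here the initial datum is one fixed Gaussian, and all concentration must be produced by the velocity and paid for in the residual. Our proofs do not use these solvability results.

The residual also has the form of a dynamical cost in large deviation theory. Fehrman and Gess~\cite{fg} studied the corresponding controlled equation without reaction and its criticality in $L^1$. Heydecker~\cite{heydecker} used concentrated bumps to produce pathological trajectories of vanishing cost for the Kipnis--Marchioro--Presutti model in $d\ge3$. That model is conservative and has quadratic mobility, whereas here the mobility is linear and the effect comes from the reaction.

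Section~\ref{sec:results} states the theorems, Section~\ref{sec:construction} describes the construction, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses limitations. Appendix~\ref{app:entropy} proves the upper bounds. Appendices~\ref{app:paths}--\ref{app:kl} prove the lower bounds.

\section{Growth thresholds for the residual}\label{sec:results}

We first fix the class of velocities (Section~\ref{sec:setting}). We then give the error bounds (Section~\ref{sec:stable}), their sharpness in KL (Section~\ref{sec:sharp}), and the limits of vanishing residual (Section~\ref{sec:super}).

\subsection{Problem setting}\label{sec:setting}

Following \cite[Definition 2.2]{houli}, call $v$ \emph{admissible} if $\nabla v$ is bounded and $[0,T]$ splits into finitely many windows, on each of which $v$ and its first three spatial derivatives are continuous up to the endpoints. The induced density $\mu=\mu[v]$ solves
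\begin{equation}\label{eq:induced}
  \partial_t\mu+\nabla\!\cdot(\mu v)=g(t,x,\mu)\,\mu,\qquad\mu(0)=\rho_0 .
\end{equation}
It is determined by the characteristic system $\dot X=v$, $\dot\ell=-\nabla\!\cdot v+g(t,X,e^\ell)$, where $\ell=\log\mu(t,X)$. For increasing rates $\ell$ may blow up. We exclude such velocities, and we replace the decay hypothesis \cite[Assumption B.1]{houli} by an explicit one.

\begin{definition}\label{def:tame}
A positive continuous function $u$ on $[0,T]\times\R^d$, which is $C^2$ in $x$ and $C^1$ in $t$ on each window, is \emph{tame} if, for some $c,C,N>0$,
\[
  u\le Ce^{-c|x|},\qquad
  |\log u|+|\partial_t\log u|+|\nabla\log u|+|\nabla^2\log u|\le C(1+|x|)^N .
\]
We write $\V$ for the set of admissible $v$ such that $\mu[v]$ exists on $[0,T]$ and is tame.
\end{definition}

These constants may depend on $v$. They only justify integrations by parts and do not enter any estimate.

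\begin{assumption}[Regular solution]\label{ass:regular}
The drift $b$ is smooth, $\gamma>0$, and $g$ is continuous and $C^2$ in $(x,r)$. Equation \eqref{eq:pde} has a tame solution $\rho$ on $[0,T]$. The fields $\nabla b$ and $\nabla^2\log\rho$ are bounded. For every $K$, the functions $g$ and $\partial_rg$ are bounded on $[0,T]\times\R^d\times(0,K]$.
\end{assumption}

For $v\in\V$, $\mu=\mu[v]$ and $M_\mu(t)=\int\mu_t$, the residual and the objective are
\[
  R_v:=v-b+\gamma\nabla\log\mu,\qquad
  \Jreg(v):=\int_0^T\frac1{M_\mu(t)}\int\mu\,|R_v|^2\dd x\dd t .
\]
With $\phi(\omega)=\omega\log\omega-\omega+1$, we measure errors by
\[
  \KL(\mu\|\rho):=\int\rho\,\phi(\mu/\rho)\dd x,\qquad
  \Hel(\mu,\rho):=\int(\sqrt\mu-\sqrt\rho)^2\dd x .
\]
We have $\Hel\le\KL$, $M_\mu\le2M_\rho+2\Hel$ and $\|\mu-\rho\|_1^2\le2(M_\mu+M_\rho)\Hel$.

\subsection{Stability below the threshold}\label{sec:stable}

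\begin{theorem}[Residual inequalities without monotonicity]\label{thm:stable}
Let Assumption~\ref{ass:regular} hold, and put $g^*(r)=\sup_{t,x}[g(t,x,r)]_+$.
\begin{enumerate}
\item[(i)] If $g^*(r)=O(\Theta_d(r))$ as $r\to\infty$, there are $\varepsilon_0,C>0$ such that
\begin{equation}\label{eq:Hbound}
  \sup_{t\le T}\Hel(\mu[v]_t,\rho_t)\le C\Jreg(v)
  \qquad\text{for all $v\in\V$ with }\Jreg(v)\le\varepsilon_0 .
\end{equation}
\item[(ii)] If in addition $d\le2$, there are $\varepsilon_0,C>0$ such that
\begin{equation}\label{eq:KLbound}
  \sup_{t\le T}\KL(\mu[v]_t\|\rho_t)\le C\Jreg(v)
  \qquad\text{for all $v\in\V$ with }\Jreg(v)\le\varepsilon_0 .
\end{equation}
\item[(iii)] If $g^*$ is bounded, then \eqref{eq:KLbound} holds in every dimension, with $\varepsilon_0=\infty$.
\end{enumerate}
\end{theorem}

The reaction term that monotonicity allows one to discard in~\cite{houli} is now absorbed by the dissipation (Appendix~\ref{app:entropy}).

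\subsection{The exact range of the KL inequality}\label{sec:sharp}

Let $G_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/(4s)}$ be the heat kernel.

\begin{assumption}[Model class]\label{ass:model}
We have $b=0$, $\gamma=1$ and $\rho_0=M_0G_1$ with $M_0>0$. The rate $g=g(r)$ is smooth, non-negative and non-decreasing on $[0,\infty)$, and it is doubling: $g(2r)\le Dg(r)$ for some $D\ge1$ and all $r\ge0$. The solution $\rho$ remains bounded on $[0,T]$.
\end{assumption}

This implies Assumption~\ref{ass:regular}, by Lemma~\ref{lem:regular}. We write $f(r)=rg(r)$. In this class the regularized objective of~\cite{houli} is $\Jcom=\Jreg+\alpha_{\mathrm{res}}\Jres$, with any fixed $\alpha_{\mathrm{res}}\ge0$, where
\[
  \Jres(v)=\int_0^T\frac1{M_\mu}\int\mu\,|P(v)|^2\dd x\dd t,\qquad
  P(v)=\partial_tv-\nabla(\nabla\!\cdot v)+\nabla|v|^2-\mu g'(\mu)\,v .
\]
As in~\cite{houli}, the time derivative is taken inside each window.

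\begin{theorem}[Sharpness]\label{thm:sharp}
Under Assumption~\ref{ass:model}, inequality \eqref{eq:KLbound} holds for some $\varepsilon_0,C>0$ if and only if, as $r\to\infty$,
\begin{equation}\label{eq:KLcond}
  g(r)=\begin{cases}O(r^2\log r),&d=1,\\ O(r),&d=2,\\ O(1),&d\ge3.\end{cases}
\end{equation}
If \eqref{eq:KLcond} fails, there are $v_j\in\V$ with $\Jcom(v_j)\to0$ and $\KL(\mu[v_j]_T\|\rho_T)\to\infty$.
\end{theorem}

\subsection{Limits of vanishing residual}\label{sec:super}

Above $\Theta_d$, the failure is visible in $L^1$. The condition we need is
\begin{equation}\label{eq:super}
  \limsup_{r\to\infty}\frac{B(r)}{(\log r)^{2/d}}=\infty,\qquad
  B(r):=\int_1^r\frac{g(z)}{z^{1+2/d}}\dd z .
\end{equation}
It holds whenever $g/\Theta_d\to\infty$, and it fails whenever $g=O(\Theta_d)$. Let $Y=L^1(\R^d)\cap C_0(\R^d)$, with norm $\|\cdot\|_1+\|\cdot\|_\infty$.

\begin{theorem}[The limits are the supersolutions]\label{thm:super}
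Let Assumption~\ref{ass:model} and \eqref{eq:super} hold. Let $U,\sigma\in C([0,T];Y)$, with $U\ge0$, satisfy
\begin{equation}\label{eq:forced}
  \partial_tU=\Delta U+f(U)+\sigma,\qquad U(0)=\rho_0,
\end{equation}
in the sense of Duhamel's formula. The following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma\ge0$;
\item[(b)] there are $v_j\in\V$ with $\Jcom(v_j)\to0$ and $\mu[v_j]\to U$ in $C([0,T];L^1)$;
\item[(c)] there are $v_j\in\V$ with $\Jreg(v_j)\to0$ and $\mu[v_j]\to U$ in $C([0,T];L^1)$.
\end{enumerate}
Moreover, there are $v_j\in\V$ with $\Jcom(v_j)\to0$ and $M_{\mu[v_j]}(T)\to\infty$.
\end{theorem}

Thus an arbitrary non-negative source in $C([0,T];Y)$ that does not cause blow-up can be imitated by the transport term. This holds however small $M_0$ and $T$ are.

\section{Construction of the velocities}\label{sec:construction}

Throughout this section Assumption~\ref{ass:model} holds.

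\subsection{Controlled paths}

We treat the residual as a control. A \emph{state} is a function $G_\vartheta z$ with $\vartheta\ge1$, $\inf z>0$ and $z\in C_b^\infty$, that is, $z$ and all its derivatives are bounded. A \emph{control} is a piecewise smooth map $R$ from an interval $[0,\theta]$ to the Schwartz vector fields; it may have finitely many jumps. A \emph{path} is a bounded solution $\mu$ of
\begin{equation}\label{eq:controlled}
  \partial_t\mu=\Delta\mu+f(\mu)-\nabla\!\cdot(\mu R)
\end{equation}
that starts from a state, together with its control $R$. It is \emph{free} if $R=0$. Its cost is
\[
  \cost(\mu):=\int_0^\theta\!\!\int\mu\,|R|^2\dd x\dd t .
\]
A path consists of states (Lemma~\ref{lem:regular}), so paths can be concatenated.

\begin{lemma}[From paths to velocities]\label{lem:transfer}
For every path $\mu$ on $[0,T]$ that starts from $\rho_0$, there are $v_j\in\V$ with $\mu[v_j]\to\mu$ in $C([0,T];L^1)$ and $\limsup_j\Jcom(v_j)\le\cost(\mu)/M_0$.
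\end{lemma}

\subsection{Gaussian spikes}

Our paths consist of a free background and finitely many exactly Gaussian spikes. The masses of the spikes are unstable forward in time, so we prescribe their final values and solve backward.

Fix a state $u$ whose free path exists on $[0,\theta]$ and is bounded by $K$, and let $L_K=\max_{[0,2K]}f'$. A \emph{background} is a free path $V$ on $[0,\theta]$ with $V(0)\le u$. By comparison, $V\le K$. Fix $m>0$, a width $s:[0,\theta]\to(0,\frac12]$ and centers $y_1,\dots,y_N:[0,\theta]\to\R^d$, all continuous and piecewise smooth. Define
\begin{equation}\label{eq:mbar}
  \bar g(H):=\int g(HG_1)\,G_1\dd x,\qquad
  \bar m'=\bar m\,\bar g\bigl(\bar m\,s^{-d/2}\bigr),\quad\bar m(\theta)=m .
\end{equation}
The function $\bar g$ is smooth and non-decreasing, is doubling with constant $D$, and has the same supremum as $g$. Since $G_1\le1$ and $G_1$ is bounded below on the unit ball, $c_1g\le\bar g\le g$ for some $c_1=c_1(d,D)>0$.

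\begin{lemma}[Cost of Gaussian spikes]\label{lem:spikes}
\begin{enumerate}
\item[(i)] For every background $V$ there are masses $0<m_i(t)\le\bar m(t)\le m$ with $m_i(\theta)=m$ such that
\[
  \mu=V+W,\qquad W(t,x)=\sum_{i=1}^Nm_i(t)\,G_{s(t)}(x-y_i(t)),
\]
is a path with
\begin{equation}\label{eq:cost}
  \cost(\mu)\le\sum_i\int_0^\theta\bar m\Bigl(2|y_i'|^2+\frac{d\,(s'-1)^2}{s}\Bigr)\dd t
  +A\sum_i\bigl(m-m_i(0)\bigr),
\end{equation}
where $A:=4\sup_ts(t)\bigl[L_K+2g(2\|W(t)\|_\infty)\bigr]$.
\item[(ii)] If $\bar m(0)\sum_iG_{s(0)}(\cdot-y_i(0))\le u/2$, the background can be chosen so that $\mu(0)=u$.
\end{enumerate}
\end{lemma}

The three terms in \eqref{eq:cost} pay for moving a spike, for resisting its diffusion, and for keeping it Gaussian while it gains mass.

\subsection{Creating mass and creating entropy}

The main step toward Theorem~\ref{thm:super} is the following statement.

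\begin{proposition}[Mass can be created at no cost]\label{prop:free}
Let \eqref{eq:super} hold. For every state $u$, every non-negative $\beta\in Y$ and every $\varepsilon>0$, there is a path $\mu$ on an interval $[0,\theta]$ such that
\begin{equation}\label{eq:deposit}
  \mu(0)=u,\qquad\theta\le\varepsilon,\qquad
  \|\mu(\theta)-u-\beta\|_Y\le\varepsilon,\qquad
  \sup_t\|\mu(t)-u\|_1\le\|\beta\|_1+\varepsilon,
\end{equation}
and $\cost(\mu)\le\varepsilon$.
\end{proposition}

For $d\ge3$ a second mechanism affects the KL divergence. Holding a spike of mass $m$ at a fixed height costs $O(m^{1-2/d})$, which vanishes with $m$. Such a spike still carries relative entropy if it lies far enough in the tail of $\rho$.

\begin{proposition}[Spikes in the tail]\label{prop:tail}
Let $d\ge3$ and $0\le\Lambda<\sup g$. For every $\varepsilon>0$ there is $v\in\V$ with
\[
  \Jcom(v)\le\varepsilon,\qquad
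  \KL(\mu[v]_T\|\rho_T)\ge\frac{M_0T}{25(1+T)}\,e^{\Lambda T/2}\,\varepsilon .
\]
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Power-law reactions}

Let Assumption~\ref{ass:model} hold with $f(r)\asymp r^p$ as $r\to\infty$, where $p>1$. Table~\ref{tab:power} follows from Theorems~\ref{thm:stable}, \ref{thm:sharp} and~\ref{thm:super}, and covers all $p$ and $d$.

\begin{table}[ht]
\centering
\caption{What a small residual certifies when $f(r)\asymp r^p$, $p>1$.}\label{tab:power}
\smallskip
\begin{tabular}{@{}llccc@{}}
\toprule
Dimension & Exponent & KL bound & Hellinger bound & Supersolutions are limits\\
\midrule
$d\le2$ & $p\le1+2/d$ & yes & yes & no\\
$d\le2$ & $p>1+2/d$ & no & no & yes\\
$d\ge3$ & $p<1+2/d$ & no & yes & no\\
$d\ge3$ & $p\ge1+2/d$ & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

The logarithm in \eqref{eq:Theta} is also sharp. If $g(r)\asymp r^{2/d}(\log r)^q$, then \eqref{eq:Hbound} holds for $q\le2/d-1$, and Theorem~\ref{thm:super} applies for $q>2/d-1$. For comparison, local solvability for all non-negative $L^1$ data requires $q<-1$~\cite{lrsv}.

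\subsection{Rates bounded above}

Theorem~\ref{thm:stable}(iii) covers regular solutions with the bistable rate $g(r)=(1-r)(r-r_0)$, $0<r_0<1$, which is excluded in~\cite{houli}. Without monotonicity, however, the constant cannot in general be read off from the rates along the solution. In the model class with $d\ge3$, raising $g$ only above the range of $\rho$ leaves $\rho$ unchanged. By Proposition~\ref{prop:tail}, it makes the best constant in \eqref{eq:KLbound} as large as we wish, for every choice of $\varepsilon_0$.

\section{Conclusion and discussion}\label{sec:conclusion}

For cooperative reactions, the reliability of the self-consistency residual depends on the rate at densities that the true solution never reaches. In the model class we found the exact growth condition for the KL inequality. We also showed that, under \eqref{eq:super}, a vanishing residual enforces only the inequality $\partial_tU\ge\Delta U+f(U)$ on regular limits.

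The proofs suggest a safeguard. The proof of Theorem~\ref{thm:stable}(iii) uses an upper bound on $g$ only at values taken by $\mu$. A uniform bound on $\mu[v]$ therefore restores the KL inequality for every rate satisfying Assumption~\ref{ass:regular}. The relevant quantity, $\log\mu$, is already carried along the characteristics.

The results have three limitations. First, the lower bounds assume doubling, which excludes exponential rates. Second, the Hellinger bound is left undecided for oscillating rates for which $g/\Theta_d$ is unbounded but \eqref{eq:super} fails. Third, the examples concern the continuous objective over all of $\V$. Their derivatives are not uniformly bounded, and the regularizer is made small by refining the windows. We make no claim about $\Jcom$ on a fixed partition, or about which velocities a particular optimizer finds.

\appendix

\section{The entropy estimates}\label{app:entropy}

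This appendix proves Theorem~\ref{thm:stable}. Constants denoted by $C$ do not depend on $v$.

\subsection{Setting}

Let $v\in\V$, $\mu=\mu[v]$ and $F(t)=\int\mu|R_v|^2$. Put $K=e(1+\sup\rho)$ and $K_1=4K^3$. For a shift $a\in\{0,1\}$, write
\[
  p=\mu+a,\quad q=\rho+a,\quad\omega=p/q,\quad h=\log\omega,\quad
  E_a=\int q\,\phi(\omega),\quad I_a=\int p\,|\nabla h|^2 .
\]
With $g_a(t,x,r):=\bigl[(r-a)g(t,x,r-a)+a\nabla\!\cdot b\bigr]/r$, and with $(t,x)$ suppressed,
\[
  \partial_tp+\nabla\!\cdot(pb+\mu R_v)=\gamma\Delta p+g_a(p)\,p,\qquad
  \partial_tq+\nabla\!\cdot(qb)=\gamma\Delta q+g_a(q)\,q .
\]
The functions $g_a$ and $\partial_rg_a$ are bounded for $a<r\le K_1$, and $g_a(p)\le g^*(\mu)+C$.

We also have
\begin{equation}\label{eq:grad}
  |\nabla\log q|^2\le C\log(K/q).
\end{equation}
Indeed, let $|\nabla^2\log\rho|\le L$. Taylor's formula at the point $x+\nabla\log\rho(x)/L$, together with $\rho\le K$, gives $|\nabla\log\rho|^2\le2L\log(K/\rho)$. This is \eqref{eq:grad} for $a=0$. It also shows that $\nabla\rho$ is bounded, which gives the case $a=1$ because $\log(K/q)\ge1$.

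\begin{lemma}\label{lem:identity}
For $\psi=\phi$ and for $\psi(\omega)=(\omega-1)^2/(\omega+1)$, and for almost every $t$,
\[
  \frac{\mathrm d}{\mathrm dt}\int q\psi(\omega)
  \le-\frac\gamma2\int q\psi''(\omega)|\nabla\omega|^2+\frac F\gamma+C\int q\psi(\omega)
  +\int\bigl(g_a(p)-g_a(q)\bigr)\,p\,\psi'(\omega).
\]
\end{lemma}

\begin{proof}
We follow \cite[Proposition B.2]{houli}. The partial derivatives of $q\psi(p/q)$ are $\psi'$ and $\psi-\omega\psi'$. Their spatial gradients are $\psi''\nabla\omega$ and $-\omega\psi''\nabla\omega$. After integration by parts the drift terms cancel, and the time derivative equals
\[
  -\gamma\int q\psi''|\nabla\omega|^2+\int\psi''\mu R_v\cdot\nabla\omega
  +\int g_a(q)\,q\psi+\int\bigl(g_a(p)-g_a(q)\bigr)p\psi' .
\]
Both choices of $\psi$ satisfy $0\le\omega\psi''\le2$, so $\psi''/q\le2/p\le2/\mu$. By Young's inequality, the second term is at most $\frac\gamma2\int q\psi''|\nabla\omega|^2+F/\gamma$.
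\end{proof}

\subsection{An interpolation inequality}

The next estimate is a relative form of the Gagliardo--Nirenberg inequalities with an $L\log L$ factor; compare~\cite{bhn}.

\begin{lemma}\label{lem:interp}
For $a\in\{0,1\}$,
\[
  \int_{\{p\ge K_1\}}p\,(ph)^{2/d}\le CE_a^{2/d}(I_a+E_a).
\]
\end{lemma}

\begin{proof}
On the compact set $\Omega=\{p\ge K^3\}$ we have
\begin{equation}\label{eq:high}
  h\ge\tfrac23\log p\ge2,\qquad ph\le2q\phi(\omega),\qquad|\nabla\log q|^2\le Ch,
\end{equation}
where the last inequality follows from \eqref{eq:grad}. Hence $\int_\Omega ph\le2E_a$ and $\int_\Omega p|\nabla\log p|^2\le C(I_a+E_a)$. Let $\zeta=(\sqrt p-K^{3/2})_+$. Then
\[
  \|\nabla\zeta\|_2^2\le C(I_a+E_a),\qquad\zeta^2\le p,\qquad
  \zeta^2\ge p/4\ \text{ on }\{p\ge K_1\}.
\]
For $d\ge3$, the H\"older and Sobolev inequalities give
\[
  \int_\Omega\zeta^2(ph)^{2/d}\le\|\zeta\|_{2d/(d-2)}^2\Bigl(\int_\Omega ph\Bigr)^{2/d}
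  \le C(I_a+E_a)E_a^{2/d}.
\]
For $d\le2$, let $Z=\zeta^2\sqrt h$ on $\Omega$ and $Z=0$ elsewhere. On $\Omega$ we have $|\nabla Z|\le\sqrt{ph}\,(2|\nabla\zeta|+\sqrt p\,|\nabla h|)$, so $\|\nabla Z\|_1^2\le CE_a(I_a+E_a)$. If $d=2$, the integral in the lemma is at most $16\|Z\|_2^2\le C\|\nabla Z\|_1^2$. If $d=1$, it is at most $16\|Z\|_\infty^2\int_\Omega ph\le CE_a\|\nabla Z\|_1^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

For $\omega\ge1$ we have $(\omega-1)\log\omega\le2\phi(\omega)$, by comparing derivatives. For $\omega\le1$ we have $\omega(\omega-1)\log\omega\le(1-\omega)^2\le2\phi(\omega)$. Therefore
\[
  p\,|p-q|\,|h|\le2\max(p,q)\,q\phi(\omega).
\]
We apply Lemma~\ref{lem:identity} with $\psi=\phi$, and use this inequality and the bound on $\partial_rg_a$ on the set $\{p<K_1\}$. This gives
\begin{equation}\label{eq:Erate}
  E_a'\le-\frac\gamma2I_a+\frac F\gamma+CE_a+CS_a,\qquad
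  S_a:=\int_{\{p\ge K_1\}}\bigl(1+g^*(\mu)\bigr)\,ph .
\end{equation}

\paragraph{Part (iii).}
By \eqref{eq:high}, $S_0\le CE_0$. Also $M_\mu'\le CM_\mu$, so $F\le CF/M_\mu$. Gr\"onwall's inequality gives $E_0\le C\Jreg(v)$.

\paragraph{The large values.}
Now let $g^*=O(\Theta_d)$. On $\{p\ge K_1\}$,
\[
  \bigl(1+g^*(\mu)\bigr)h\le C\Theta_d(p)\,h=C(ph)^{2/d}\Bigl(\frac{\log p}h\Bigr)^{2/d-1}.
\]
The last factor is bounded if $d\le2$, by \eqref{eq:high}. It is bounded in every dimension if $a=1$, since then also $h\le\log p$. In both cases Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:S}
  S_a\le CE_a^{2/d}(I_a+E_a).
\end{equation}

\paragraph{The Hellinger error.}
Let $\mathcal D=\int(\mu-\rho)^2/(\mu+\rho)$, so that $\Hel\le\mathcal D$. Apply Lemma~\ref{lem:identity} with $a=0$ and the second choice of $\psi$, for which $\psi'\le1$ and $|\psi'(\omega)|\le3|\omega-1|/(\omega+1)$. On $\{\mu+1<K_1\}$ the last integrand is at most $C(\mu-\rho)^2/(\mu+\rho)$. On the complement $\psi'\ge0$, and the integrand is at most $C(1+g^*(\mu))\mu$. Hence
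\begin{equation}\label{eq:Drate}
  \mathcal D'\le F/\gamma+C\mathcal D+CS_1 .
\end{equation}

\paragraph{Parts (i) and (ii).}
Take $(\mathcal E,I)=(E_1+\mathcal D,I_1)$ for (i), and $(\mathcal E,I)=(E_0,I_0)$ for (ii). By \eqref{eq:Erate}--\eqref{eq:Drate},
\[
  \mathcal E'\le-\frac\gamma2I+\frac F\gamma+C\mathcal E+C\mathcal E^{2/d}(I+\mathcal E),\qquad\mathcal E(0)=0 .
\]
Choose $\delta\in(0,1]$ with $C\delta^{2/d}\le\gamma/2$. As long as $\mathcal E\le\delta$, we have $M_\mu\le2M_\rho+2$ and hence $\mathcal E'\le C\mathcal E+CF/M_\mu$. On this time interval $\mathcal E\le C'\Jreg(v)$. If $\Jreg(v)\le\delta/(2C')$, continuity shows that the interval is all of $[0,T]$. \qed

\section{Paths and Gaussian spikes}\label{app:paths}

From here on Assumption~\ref{ass:model} holds.

\subsection{Regularity and continuous dependence}

\begin{lemma}\label{lem:regular}
Let $\mu$ be a path on $[0,\theta]$ with control $R$ and initial state $G_\vartheta z_0$.
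\begin{enumerate}
\item[(i)] We have $\mu(t)=G_{\vartheta+t}\,z(t)$, where $z$ is piecewise smooth in $t$, and $z(t)$ is bounded in $C_b^\infty$ and bounded away from zero, uniformly in $t$.
\item[(ii)] For a state close to $\mu(0)$ in $Y$ and a control close to $R$ in $L^\infty$, the path exists on $[0,\theta]$. It is close to $\mu$ in $C([0,\theta];Y)$, and its cost is close to $\cost(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By parabolic regularity, all spatial derivatives of the bounded solution $\mu$ are bounded. The equation for $z=\mu/G_{\vartheta+t}$ is
\[
  \partial_tz=\Delta z-\Bigl(\frac x{\vartheta+t}+R\Bigr)\cdot\nabla z+cz,\qquad
  c=g(\mu)-\nabla\!\cdot R+\frac{R\cdot x}{2(\vartheta+t)} .
\]
In the variable $x/(\vartheta+t)$ the unbounded drift disappears. What remains is a linear, uniformly parabolic equation with coefficients and datum in $C_b^\infty$. It has a solution in $C_b^\infty$, which is at least $e^{-t\|c\|_\infty}\inf z_0$. Multiplied by $G_{\vartheta+t}$, this solution solves \eqref{eq:controlled} with the coefficient $g(\mu)$ frozen. By uniqueness of bounded solutions, the product is $\mu$.

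(ii) The heat semigroup is a contraction on $Y$, its gradient has norm at most $Ct^{-1/2}$, and $f$ is Lipschitz on bounded subsets of $Y$. The claim follows from Duhamel's formula and the singular Gr\"onwall inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

By Lemma~\ref{lem:regular}(ii) and a diagonal argument, we may assume that $R$ has compact support in $x$. Put
\[
  v=R-\nabla\log\mu=R+\frac x{2(1+t)}-\nabla\log z .
\]
By Lemma~\ref{lem:regular}(i), $v\in\V$, $\mu[v]=\mu$ and $R_v=R$. The mass is non-decreasing, so $\Jreg(v)\le\cost(\mu)/M_0$.

It remains to make the regularizer small. Taking the gradient of $\partial_t\log\mu=-v\cdot\nabla\log\mu-\nabla\!\cdot v+g(\mu)$ gives the identity of \cite[Proposition 2.7]{houli},
\[
  P(v)=\partial_tR+\nabla(v\cdot R)-\mu g'(\mu)R .
\]
Thus $P:=P(v)$ is piecewise smooth and supported in a ball. Refine the windows to length at most $1/j$, let $e_j(t)$ be the time elapsed in the current window, and set $v_j=v-e_jP$. This velocity is admissible, and $v_j-v\to0$ uniformly with all spatial derivatives.

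The velocities $v_j$ grow at most linearly, uniformly in $j$. Hence the characteristics that meet the support of $P$ stay in a fixed larger ball, and the other characteristics are unchanged. By smooth dependence for the characteristic system, $\mu[v_j]$ exists for large $j$, equals $\mu$ outside the larger ball, and converges to $\mu$ uniformly, with its spatial derivatives, inside it. So $v_j\in\V$ and $\Jreg(v_j)\to\Jreg(v)$.

Finally, $\partial_tv_j=\partial_tv-P-e_j\partial_tP$ inside each window. Therefore $P(v_j)\to P(v)-P=0$ uniformly, and $P(v_j)=0$ outside the larger ball. Hence $\Jres(v_j)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:spikes}}

\paragraph{The masses.}
Write $\Gamma_i=G_s(\cdot-y_i)$ and $w_i=m_i\Gamma_i$, and define
\[
  k=\frac{f(V+W)-f(V)}W=\int_0^1f'(V+\lambda W)\dd\lambda,\qquad k_i=\int k\,\Gamma_i\dd x .
\]
Since $g$ is non-decreasing, $k\ge g(V+W)\ge g(w_i)\ge0$. Where $W\le K$ we have $k\le L_K$. Where $W>K$ we have $k\le f(2W)/W=2g(2W)$. Thus
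\begin{equation}\label{eq:k}
  k_i\ge\bar g(m_is^{-d/2}),\qquad0\le k\le L_K+2g(2W).
\end{equation}
We solve the system $m_i'=k_im_i$, $m_i(\theta)=m$, backward in time. Its right-hand side is locally Lipschitz in $(m_1,\dots,m_N)$, and $k_i$ is non-negative and bounded on $[0,m]^N$. So the solution exists on $[0,\theta]$ and stays in $(0,m]^N$. By \eqref{eq:k} and backward comparison with \eqref{eq:mbar}, $m_i\le\bar m$.

\paragraph{The control.}
The Ornstein--Uhlenbeck operator $\mathcal L_i\chi=\Gamma_i^{-1}\nabla\!\cdot(\Gamma_i\nabla\chi)$ has spectral gap $1/(2s)$ in $L^2(\Gamma_i)$. Let $\mathcal L_i\chi_i=k-k_i$. Then
\begin{equation}\label{eq:poisson}
  \int|\nabla\chi_i|^2\,\Gamma_i\le2s\int(k-k_i)^2\,\Gamma_i\le2s\|k\|_\infty k_i .
\end{equation}
With $Z$ a standard Gaussian vector, Mehler's formula gives
\[
  \nabla\chi_i(x)=-2s\int_0^\infty e^{-\lambda}\,\mathbb E\,
  \nabla k\Bigl(y_i+e^{-\lambda}(x-y_i)+\sqrt{2s(1-e^{-2\lambda})}\,Z\Bigr)\dd\lambda .
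\]
So $\nabla\chi_i$ is smooth on each time piece, and its derivatives grow at most polynomially. Set
\[
  \xi_i=y_i'+(s'-1)\frac{x-y_i}{2s}+\nabla\chi_i,\qquad R=\frac1\mu\sum_iw_i\xi_i .
\]
Since $s\le\frac12$, Lemma~\ref{lem:regular}(i) applied to $V$ shows that $\mu(0)$ is a state and that $w_i/\mu$ is a Schwartz function. Hence $R$ is a control. Moreover,
\[
  \partial_tw_i-\Delta w_i=k_iw_i+(s'-1)\Delta w_i-y_i'\cdot\nabla w_i=kw_i-\nabla\!\cdot(w_i\xi_i).
\]
Summing over $i$ and adding the equation for $V$ gives \eqref{eq:controlled}.

\paragraph{The cost.}
By the Cauchy--Schwarz inequality and $W\le\mu$, we have $\mu|R|^2\le\sum_iw_i|\xi_i|^2$. Under $\Gamma_i$, the vector $x-y_i$ has mean zero and second moment $2ds$. With \eqref{eq:poisson},
\[
  \int w_i|\xi_i|^2\le m_i\Bigl(2|y_i'|^2+\frac{d\,(s'-1)^2}s\Bigr)+4s\|k\|_\infty\,m_i' .
\]
Integrating in time and using \eqref{eq:k} proves \eqref{eq:cost}.

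\paragraph{The initial state.}
Under the hypothesis of (ii), for each $a\in[0,\bar m(0)]^N$ the function $u-\sum_ia_i\Gamma_i(0)$ is a state between $u/2$ and $u$. Take its free path as the background. The resulting map $a\mapsto(m_i(0))_{i\le N}$ is continuous and sends $[0,\bar m(0)]^N$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\mu(0)=u$. \qed

\section{Creation of mass}\label{app:mass}

This appendix proves Proposition~\ref{prop:free} and Theorem~\ref{thm:super}. Condition \eqref{eq:super} holds throughout.

\subsection{A spreading spike}

When $s'=1$, we can parametrize $\bar m$ by the width. Given $\tau,m>0$, define on $(0,\tau]$
\[
  n'(s)=n(s)\,\bar g(H(s)),\quad n(\tau)=m,\qquad
  H(s)=n(s)s^{-d/2},\qquad\alpha(s)=s\,\bar g(H(s)).
\]

\begin{lemma}\label{lem:cascade}
Suppose that $\alpha(\tau)<d/2$. Then:
\begin{enumerate}
\item[(i)] $\alpha<d/2$ on $(0,\tau]$;
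\item[(ii)] $\liminf_{s\to0}n(s)\log(1/s)=0$;
\item[(iii)] $n(s)\le m\exp(-D^{-d}\alpha(s))$ for $s\le\tau/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $H'=(\alpha-d/2)H/s$. At a point where $\alpha=d/2$, this gives $H'=0$ and $\alpha'=\alpha/s>0$. So once $\alpha$ has reached $d/2$, it cannot return below $d/2$ as $s$ increases.

(ii) By (i), $0<-H'\le dH/(2s)$. Also $H(s)\to\infty$ as $s\to0$: otherwise $\bar g(H)$ would be bounded, so $n$ would be bounded below, and $H=ns^{-d/2}$ would be unbounded after all. Since $n^{-2/d}=H^{-2/d}/s$,
\[
  -\bigl(n^{-2/d}\bigr)'=\frac2d\,\frac{\bar g(H)}{sH^{2/d}}
  \ge\frac4{d^2}\,\frac{\bar g(H)}{H^{1+2/d}}\,(-H').
\]
Integrating from $s$ to $\tau$ gives $n(s)^{-2/d}\ge4c_1d^{-2}B(H(s))-C$ for small $s$. The function $H$ takes all large values. By \eqref{eq:super}, there is a sequence $s\to0$ along which $n\log H\to0$, and hence $n\to0$. The claim follows from $\frac d2\log(1/s)=\log H+\log(1/n)$.

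(iii) On $[s,2s]$ we have $H\ge2^{-d}H(s)$, because $n$ is non-decreasing. By doubling, $n'/n\ge D^{-d}\alpha(s)/s$ on this interval. Integrate, and use $n(2s)\le m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

Call $c\ge0$ a \emph{price} if, for every state $u$, every non-negative $\beta\in Y$ and every $\varepsilon>0$, some path satisfies \eqref{eq:deposit} and has cost at most $c\|\beta\|_1+\varepsilon$. We must show that $0$ is a price. By density, it suffices to test the definition on compactly supported $\beta\ne0$.

\paragraph{Placing the spikes.}
Fix such $u$ and $\beta$. Put $\Phi=\max\beta$ and $K=2\|u\|_\infty$. For small $\tau$, the free path from $u$ is bounded by $K$ on $[0,2\tau]$.

For $\delta>0$ put $m=\Phi\delta^d$. Partition $\R^d$ into half-open cubes $Q$ of side $\lceil\delta^{-1/2}\rceil\delta$. In each cube choose $\lfloor m^{-1}\int_Q\beta\rfloor$ distinct points of $\delta\mathbb Z^d$; there are enough of them because $\beta\le\Phi$. Call these points $y_1,\dots,y_N$, and keep them fixed in time. They lie in a fixed ball, and the measure that gives mass $m$ to each converges weakly to $\beta\dd x$ as $\delta\to0$. Hence, for fixed $\tau$,
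\begin{equation}\label{eq:quantize}
  Nm\to\|\beta\|_1,\qquad m\sum_iG_\tau(\cdot-y_i)\to G_\tau*\beta\quad\text{in }Y .
\end{equation}
Below, $o(1)$ refers to taking $\tau$ small, then $\delta$ small, and then any remaining parameter small. In particular we assume $m(\tau/2)^{-d/2}\le1$, so that
\begin{equation}\label{eq:alphaend}
  \alpha\le\tau g(1)<d/2\quad\text{on }[\tau/2,\tau].
\end{equation}

The sum of a one-dimensional Gaussian over a lattice of spacing $\delta$ is at most its maximum plus $\delta^{-1}$ times its integral. Therefore $\sum_iG_s(\cdot-y_i)\le2^d(\delta^{-d}+s^{-d/2})$. Suppose that a width function takes values in $[s_0,\tau]$ and that $\bar m(t)\le n(s(t))$. Then $W\le2^d(\Phi+H(s))$, and the constant in \eqref{eq:cost} satisfies
\begin{equation}\label{eq:A}
  A\le4\tau\bigl[L_K+2g(2^{d+2}\Phi)\bigr]+C_1\max_{[s_0,\tau]}\alpha,\qquad C_1:=8D^{d+2}/c_1 .
\end{equation}
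The first term is $o(1)$. The constant $C_1$ does not depend on $u$ or $\beta$.

\paragraph{Step 1: there is a finite price.}
For $s_0<\tau$, contract the spikes to width $s_0$ and then let them spread:
\[
  s(t)=s_0+|t-(\tau-s_0)|,\qquad0\le t\le\theta:=2(\tau-s_0).
\]
On the second half of the interval, $\bar m(t)=n(s(t))$. On the first half, $\bar m(t)\le n(s_0)\le n(s(t))$. So \eqref{eq:A} applies.

Let $s_0\to0$ along the sequence of Lemma~\ref{lem:cascade}(ii). Then $\bar m(0)\to0$. Since each $G_\tau(\cdot-y_i)/u$ is bounded, Lemma~\ref{lem:spikes}(ii) gives a path with $\mu(0)=u$. Its background satisfies $V(0)\to u$ in $Y$, so $\sup_t\|V(t)-u\|_Y=o(1)$. Also $\|W(t)\|_1\le Nm$, and $\|W(\theta)-\beta\|_Y=o(1)$ by \eqref{eq:quantize}. Thus \eqref{eq:deposit} holds. By \eqref{eq:cost},
\begin{equation}\label{eq:step1}
  \cost(\mu)\le4dN\,n(s_0)\log(\tau/s_0)+ANm
  \le C_1\Bigl(\sup_{(0,\tau]}\alpha\Bigr)\|\beta\|_1+o(1).
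\end{equation}
By Lemma~\ref{lem:cascade}(i), $C_1d/2$ is a price.

\paragraph{Step 2: a positive price can be lowered.}
The infimum $c$ of all prices is itself a price. Suppose that $c>0$, and put
\[
  \kappa=\frac c{2C_1},\qquad\lambda=\exp(-D^{-d}\kappa)<1 .
\]
These numbers do not depend on $u$ or $\beta$. Take $\tau$ so small that $\tau g(1)<\kappa$.

If $\alpha<\kappa$ on $(0,\tau]$, the path of Step 1 has cost at most $\frac c2\|\beta\|_1+o(1)$, by \eqref{eq:step1}.

Otherwise, let $s_0$ be the largest $s$ with $\alpha(s)=\kappa$. By \eqref{eq:alphaend}, $s_0<\tau/2$ and $\alpha\le\kappa$ on $[s_0,\tau]$. Lemma~\ref{lem:cascade}(iii) gives $n(s_0)\le\lambda m$. Apply Lemma~\ref{lem:spikes}(i) with $s(t)=s_0+t$ on $[0,\tau-s_0]$, taking the free path from $u$ as the background. We obtain a path that starts at $u+W(0)$ and ends within $o(1)$ of $u+\beta$ in $Y$. It satisfies
\[
  \|W(0)\|_1=\sum_im_i(0)\le\lambda Nm,\qquad A\le\frac c2+o(1).
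\]
Since $c$ is a price, we can first steer $u$ arbitrarily close to $u+W(0)$ in $Y$, in arbitrarily short time, at cost $c\|W(0)\|_1+o(1)$. From the state reached, we apply the control of the path just constructed. By Lemma~\ref{lem:regular}(ii), the concatenation satisfies \eqref{eq:deposit}. Its cost is at most
\[
  c\,\|W(0)\|_1+\frac c2\bigl(Nm-\|W(0)\|_1\bigr)+o(1)\le\frac{1+\lambda}2\,c\,\|\beta\|_1+o(1).
\]

In both cases the cost is at most $\frac{1+\lambda}2c\|\beta\|_1+o(1)$. So $\frac{1+\lambda}2c$ is a price smaller than $c$, which is a contradiction. Hence $c=0$. \qed

\subsection{Proof of Theorem~\ref{thm:super}}

\paragraph{(a) implies (b).}
For an integer $l$, let $t_i=iT/l$. Let $U_l$ start from $\rho_0$, jump by $(T/l)\sigma(t_i)$ at each $t_i$ with $0\le i<l$, and solve the uncontrolled equation between the jumps. Its Duhamel formula is that of $U$, with $\int_0^te^{(t-t')\Delta}\sigma(t')\dd t'$ replaced by a Riemann sum. These sums converge in $Y$, uniformly in $t$. By Gr\"onwall's inequality, $U_l$ exists for large $l$ and $\sup_t\|U_l(t)-U(t)\|_Y\to0$.

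Fix $l$. Replace each jump by a path from Proposition~\ref{prop:free}, started at the current state, with $\beta=(T/l)\sigma(t_i)$ and tolerance $\varepsilon$. Follow each such path by a free piece of duration $T/l$. By induction on $i$ and continuous dependence in $Y$, the free pieces exist for small $\varepsilon$ and converge to those of $U_l$ as $\varepsilon\to0$. The total cost and the total delay are both at most $l\varepsilon$. Restrict the resulting path $\mu$ to $[0,T]$. The last bound in \eqref{eq:deposit} and the uniform continuity of $U$ give
\[
  \limsup_{\varepsilon\to0}\,\sup_{t\le T}\|\mu(t)-U(t)\|_1
  \le\sup_t\|U_l(t)-U(t)\|_1+\frac Tl\max_t\|\sigma(t)\|_1 .
\]
Now let $l\to\infty$, and apply Lemma~\ref{lem:transfer} and a diagonal argument.

\paragraph{(b) implies (c).}
This follows from $\Jreg\le\Jcom$.

\paragraph{(c) implies (a).}
The masses of $\mu_j=\mu[v_j]$ are uniformly bounded. By the Cauchy--Schwarz inequality, $\mu_jR_{v_j}\to0$ in $L^1([0,T]\times\R^d)$. For $0\le\eta\in C_c^\infty((0,T)\times\R^d)$,
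\[
  \iint f(\mu_j)\eta=-\iint\mu_j(\partial_t\eta+\Delta\eta)-\iint\mu_jR_{v_j}\cdot\nabla\eta
  \;\longrightarrow\;\iint\bigl(f(U)+\sigma\bigr)\eta .
\]
By Fatou's lemma along an almost everywhere convergent subsequence, the limit is at least $\iint f(U)\eta$. Hence $\sigma\ge0$.

\paragraph{Unbounded mass.}
Given $M>0$, take $\sigma=MG_L$, constant in time. Since $\|\sigma\|_\infty\to0$ as $L\to\infty$, Gr\"onwall's inequality in $L^\infty$ shows that \eqref{eq:forced} has a bounded solution on $[0,T]$ for large $L$. This solution lies in $C([0,T];Y)$, and its final mass is at least $MT$. Apply (b), let $M\to\infty$, and take a diagonal sequence. \qed

\section{Failure of the KL inequality}\label{app:kl}

\subsection{The entropy of a spike}

Suppose that $\mu_T\ge w:=mG_s(\cdot-y)$. We use Young's inequality $\rho\phi(\mu/\rho)\ge\mu\eta-\rho(e^\eta-1)$ with $\eta=\log(1+w/\rho_T)\ge0$. It gives $\KL(\mu_T\|\rho_T)\ge\int w\log(w/\rho_T)-m$. By Lemma~\ref{lem:regular}(i), $\rho_T\le CG_{1+T}$. Hence
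\begin{equation}\label{eq:KLlower}
  \KL(\mu_T\|\rho_T)\ge m\Bigl[\log\bigl(ms^{-d/2}\bigr)+\frac{|y|^2}{4(1+T)}-C\Bigr].
\end{equation}
By Fatou's lemma, $\KL(\cdot\|\rho_T)$ is lower semicontinuous in $L^1$. So lower bounds for paths pass, up to an arbitrarily small loss, to the velocities of Lemma~\ref{lem:transfer}.

Both constructions below use one spike, with width
\begin{equation}\label{eq:hold}
  s(t)=\max(\tau-t,s_*),\qquad\tau=\tfrac12\min(1,T),
\end{equation}
where $s_*$ is small. The spike is contracted to width $s_*$ and then held there. Since $\rho_t\ge M_0G_{1+t}$, the hypothesis of Lemma~\ref{lem:spikes}(ii) holds for $u=\rho_t$ and $y_1(0)=0$ when $m$ is small, uniformly in $t\in[0,T]$.

\subsection{Proof of Proposition~\ref{prop:tail}}

Put $Q=e^{\Lambda T/2}$, and fix $H\ge1$ with $\bar g(H/Q)\ge\Lambda$. For small $m$, choose $s_*$ and $y\in\R^d$ with
\[
  ms_*^{-d/2}=H,\qquad|y|^2=\frac{\varepsilon M_0TQ}{5m}.
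\]
Apply Lemma~\ref{lem:spikes}(ii) on $[0,T]$, with $u=\rho_0$, the width \eqref{eq:hold} and the center $y_1(t)=\min(2t/T,1)\,y$.

We have $\bar m(T/2)\le m/Q$. Otherwise $\bar m'/\bar m\ge\Lambda$ on $[T/2,T]$, which would give $\bar m(T)>m$. Since $W\le H$, the constant $A$ is bounded independently of $m$. By \eqref{eq:cost}, and because $d\ge3$,
\[
  \cost(\mu)\le\frac{4m|y|^2}{QT}+4dT\,H^{2/d}m^{1-2/d}+Am=\frac45\,\varepsilon M_0+o(1)
  \qquad(m\to0).
\]
By \eqref{eq:KLlower},
\[
  \KL(\mu_T\|\rho_T)\ge\frac{\varepsilon M_0TQ}{20(1+T)}-o(1).
\]
Fix $m$ small and apply Lemma~\ref{lem:transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

If \eqref{eq:KLcond} holds, then \eqref{eq:KLbound} follows from Theorem~\ref{thm:stable}. Suppose that \eqref{eq:KLcond} fails.

If $d\ge3$, apply Proposition~\ref{prop:tail} with $\Lambda=j$ and $\varepsilon=1/j$. If $d\le2$ and \eqref{eq:super} holds, use the last assertion of Theorem~\ref{thm:super} and the bound $\KL\ge M_\mu/2-M_\rho$.

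It remains to treat $d\le2$ when \eqref{eq:super} fails. By monotonicity, $g(r)r^{-2/d}\le CB(2r)$ for $r\ge1$. Hence
\begin{equation}\label{eq:gupper}
  g(r)\le C+C\bigl(r\log(e+r)\bigr)^{2/d}\qquad\text{for all }r\ge0 .
\end{equation}
Fix $Q>1$. Let $r\to\infty$ along a sequence on which $g(r)/\Theta_d(r)\to\infty$, and set
\[
  m=\frac Q{\log r},\qquad ms_*^{-d/2}=Q^2r,\qquad
  \theta_*=\frac{2\log Q}{\bar g(r)},\qquad\theta=\tau-s_*+\theta_* .
\]
For large $r$ we have $s_*<\tau$ and $\theta<T$. Follow $\rho$ until time $T-\theta$. Then apply Lemma~\ref{lem:spikes}(ii) with $u=\rho_{T-\theta}$, the width \eqref{eq:hold} and $y_1=0$.

The holding period has length $\theta_*$. At its start $\bar m\le m/Q^2$, since otherwise $\bar m'/\bar m\ge\bar g(r)$ throughout the period and $\bar m(\theta)>m$. We now estimate the terms of \eqref{eq:cost}. The contraction contributes at most
\[
  4d\,\frac m{Q^2}\log\frac\tau{s_*}=\frac8Q+o(1).
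\]
The holding period contributes at most
\[
  \frac{d\,m\,\theta_*}{s_*}\le C_Q\,\frac{\Theta_d(r)}{g(r)}=o(1).
\]
Finally, $W\le ms^{-d/2}\le Q^2r$. So \eqref{eq:gupper} gives $A\le C+C\bigl(m\log(e+2Q^2r)\bigr)^{2/d}\le C_Q$, and $Am=o(1)$.

Thus $\cost(\mu)\le8/Q+o(1)$, while \eqref{eq:KLlower} gives $\KL(\mu_T\|\rho_T)\ge Q-o(1)$. Let $Q\to\infty$, and conclude with Lemma~\ref{lem:transfer} and a diagonal argument. \qed

\end{document}
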